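# RawPC: Sharp Dimension-Free Order Barriers for Diffusion ODEs with a Clipped Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictor-corrector samplers such as UniPC have arbitrarily high order of accuracy when the model output is smooth along the sampling trajectory. In guided pixel-space sampling, however, the data prediction is thresholded, and this smoothness is lost. In this paper, we determine how much order survives. We consider models with three bounded derivatives on a compact range of noise levels. We measure the worst-case root-mean-square distance to the solution of the thresholded ODE after $N$ evaluations, in dimension at least a constant multiple of $N$. For static thresholding (clipping), the optimal error is $\Theta(N^{-2})$ among samplers that combine thresholded outputs linearly, a class that contains data-prediction UniPC of every order. It is $\Theta(N^{-5/2})$ among all deterministic samplers and $\Theta(N^{-3})$ among all randomized samplers. A predictor-corrector called RawPC attains order $5/2$ with one evaluation per step, and a randomized variant attains order $3$ with two. The three lower bounds also hold for dynamic thresholding, and they use only exact denoisers of Gaussian distributions.

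## 1 Introduction

Diffusion probabilistic models (DPMs) [1, 2] generate a sample by solving a differential equation whose vector field is a neural network. The cost of sampling is dominated by the number of function evaluations (NFE), which has motivated training-free solvers of increasing order [3, 4, 5]. UniPC, due to Zhao, Bai, Rao, Zhou and Lu [5], gives one formula for every order, together with a corrector that adds one more order at no cost in NFE.

For guided sampling in pixel space, UniPC is combined with thresholding [6], which forces the data prediction into $[-1,1]^D$. Its ImageNet results come from a nominally third-order solver used in this way. The order theorems of [5] assume that the prediction has continuous derivatives along the trajectory, and a thresholded prediction has a kink whenever a pixel saturates. One might hope to repair this, since the network can be smooth, its raw output is available, and the thresholding map is known exactly. But an image has many more pixels than a sampler has steps, so every step may contain many kinks.

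In this paper, we show that only a partial repair is possible. For static thresholding of a smooth model, in dimension $D\ge CN$, the optimal worst-case errors are as follows.

| Samplers with $N$ evaluations | Optimal error | Attained by |
|---|---|---|
| Linear combinations of thresholded outputs | $\Theta(N^{-2})$ | UniPC-1 |
| All deterministic samplers | $\Theta(N^{-5/2})$ | RawPC |
| All randomized samplers | $\Theta(N^{-3})$ | RawPC$_r$ |

The first row limits the three improvements suggested in [5]: a better function $B(h)$, a better order schedule, and re-evaluation of the model at the corrected point. Under thresholding, none of them raises the dimension-free order above two. The second row shows that half an order can still be gained without extra evaluations, by interpolating the raw outputs and thresholding the interpolant. The lower bounds in the last two rows allow arbitrary adaptive queries and unlimited computation.

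All three lower bounds hold for dynamic thresholding as well. They use exact denoisers of Gaussians supported on affine subspaces, and without thresholding these instances are solved exactly by one evaluation.

## 2 Background and Related Work

### 2.1 Diffusion ODEs with Thresholding

Let $x_t=\alpha_tx_0+\sigma_t\epsilon$, and let $x_\theta$ be the data prediction model. Put $y=x/\sigma_t$ and $\tau=\alpha_t/\sigma_t=e^{\lambda_t}$, and write $G(y,\tau)=x_\theta(\sigma_ty,t)$ for the *raw output*. The data-prediction form of the diffusion ODE [4], with thresholding, becomes

$$y'(\tau)=\mathcal T\big(G(y(\tau),\tau)\big),\qquad y(\tau_-)=y_0,\qquad \tau\in[\tau_-,\tau_+]. \tag{1}$$

We fix $0<\tau_-<\tau_+<\infty$ and set $\Delta=\tau_+-\tau_-$. In *static thresholding*, $\mathcal T$ clips each coordinate to $[-1,1]$. *Dynamic thresholding* at level $q\in(0,1)$ replaces $\mathcal T(v)$ by $\mathcal T(v/s)$, where $s$ is the larger of $1$ and the $q$-quantile of $|v_1|,\dots,|v_D|$ [6].

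Errors are measured in the norm $\|v\|=\|v\|_2/\sqrt D$, which is also the convergence metric of [5]. Clipping is $1$-Lipschitz in this norm.

**Assumption 2.1.** The model $G$ is $C^3$. For $\|y-y_0\|\le3\Delta$ and $\tau\in[\tau_-,\tau_+]$, the derivatives $\partial_y^i\partial_\tau^jG$ with $1\le i+j\le3$ have operator norm at most $L$ with respect to $\|\cdot\|$.

Our hard instances have data distribution $\mathcal N(\mu,aP)$, where $a>0$ and $P$ is an orthogonal projection. The exact denoiser is

$$G(y,\tau)=\mu+\kappa(\tau)P(y-\tau\mu),\qquad \kappa(\tau)=\frac{a\tau}{1+a\tau^2}. \tag{2}$$

### 2.2 High-Order Solvers and Their Limits

Jiao et al. [7] prove that the orders of DDIM and of a standard second-order solver are tight. Their bounds concern those particular solvers, without thresholding.

For general ODEs in fixed dimension with an $r$-smooth field, the optimal deterministic and randomized orders are $r$ and $r+1/2$ [8, 9, 10]. The field in (1) is only Lipschitz, so this theory guarantees orders $1$ and $3/2$. Locating a single switching surface adaptively can restore the smooth rate [11].

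The closest earlier work is that of Griewank et al. [12]. They interpolate the smooth parts of a piecewise smooth field linearly and integrate the resulting piecewise linear function exactly. This gives order two in general, and order three after extrapolation along a trajectory with finitely many kinks. We ask which order can hold uniformly as the dimension, and with it the number of kinks, grows.

## 3 Optimal Solvers under Thresholding

In this section, we first state the barriers and then give solvers that meet them. Throughout, $c$ and $C$ are positive constants that depend only on $L$, $\tau_\pm$ and, where relevant, $q$.

### 3.1 The Order Barriers

A *sampler with $N$ evaluations* receives $y_0$, observes the raw output $G$ at $N$ adaptively chosen points $(y^{(i)},\tau^{(i)})$, and returns a vector $\hat y$. Its rules may be any measurable functions, and it may be randomized. Its error is $\mathbb E\|\hat y-y(\tau_+)\|$.

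We call it a *span sampler* if $\hat y-y_0$ lies in the linear span of the $N$ thresholded outputs. The coefficients may depend on everything observed. In data-prediction form, DDIM, DPM-Solver++ and UniPC are span samplers. For UniPC this covers every grid, order schedule and $B(h)$, singlestep and multistep updates, and UniC-oracle.

**Theorem 3.1 (Order Barriers).** *There are $a,c,C>0$ with the following property. Let $N\ge1$, $D\ge CN$ and $y_0=0$, and use either static or dynamic thresholding. For every sampler with $N$ evaluations, some Gaussian denoiser (2) satisfying Assumption 2.1 forces an error of at least*

1. *$cN^{-2}$, if it is a span sampler;*
2. *$cN^{-5/2}$, if it is deterministic;*
3. *$cN^{-3}$, in every case.*

*This remains true if $\mu$ and $a$ are revealed to the sampler.*

The proof is in Appendices A.1–A.4. In higher dimension, two of the bounds extend to the usual random initialization (see Appendix A.5).

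**Corollary 3.2 (Random Initial Noise).** *If $D\ge CN^7$, bounds 1 and 3 hold for the same family of denoisers when $y_0\sim\mathcal N(0,I)$ is drawn after the model is fixed and the error is also averaged over $y_0$.*

### 3.2 The Predictor-Corrector RawPC

By Theorem 3.1, a solver of order above two must leave the span of the thresholded outputs. RawPC does so by keeping raw outputs in its buffer. Let $h=\Delta/M$, $\tau_i=\tau_-+ih$ and $I_i=[\tau_{i-1},\tau_i]$.

**Algorithm 1 (RawPC and RawPC$_r$).** Set $y_0^c=\tilde y_0=y_0$ and $g_0=G(y_0,\tau_0)$. For $i=1,\dots,M$, omitting nodes with negative index:

1. **Predict.** Let $\ell_i$ be the polynomial interpolating $g_{i-2},g_{i-1}$ at $\tau_{i-2},\tau_{i-1}$. Set
$$\tilde y_i=y^c_{i-1}+\int_{I_i}\mathcal T(\ell_i(\tau))\,d\tau .$$
If $i=M$, return $\tilde y_M$.
2. **Evaluate.** Set $g_i=G(\tilde y_i,\tau_i)$.
3. **Correct.** Let $\pi_i$ interpolate $g_{i-2},g_{i-1},g_i$. Set
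$$y^c_i=y^c_{i-1}+\int_{I_i}\mathcal T(\pi_i(\tau))\,d\tau .$$
4. **RawPC$_r$ only.** Draw $s_i$ uniformly from $I_i$, independently of the past. Put $\hat y_i=y^c_{i-1}+\int_{\tau_{i-1}}^{s_i}\mathcal T(\pi_i)\,d\tau$, and add to $y_i^c$ the vector
$$h\big[\mathcal T(G(\hat y_i,s_i))-\mathcal T(\pi_i(s_i))\big].$$

For comparison, take UniPC-1 on the same grid, with corrector coefficient $1/2$ and $B(h_\lambda)=1-e^{-h_\lambda}$, where $h_\lambda$ is the step in $\lambda$. It also returns $\tilde y_M$. With $m_i=\mathcal T(G(\tilde y_i,\tau_i))$, its updates are

$$\tilde y_i=y^c_{i-1}+hm_{i-1},\qquad y^c_i=y^c_{i-1}+\tfrac h2(m_{i-1}+m_i). \tag{3}$$

**Theorem 3.3 (Order of Convergence).** *Under Assumption 2.1 and static thresholding, the following hold for every $D$ and $M$.*

1. *The solver (3) uses $M$ evaluations and has error at most $CM^{-2}$.*
2. *RawPC uses $M$ evaluations and has error at most $CM^{-5/2}$.*
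3. *RawPC$_r$ uses $2M-1$ evaluations and satisfies $(\mathbb E\|\tilde y_M-y(\tau_+)\|^2)^{1/2}\le CM^{-3}$.*

The proof is in Appendix A.6. It needs no assumption on starting values, on the number of kinks, or on how the trajectory meets the threshold. Combining the two theorems gives the table in Section 1.

**Corollary 3.4 (Optimal Orders).** *For static thresholding and $D\ge CN$, the minimax error over models satisfying Assumption 2.1 is $\Theta(N^{-2})$ for span samplers, $\Theta(N^{-5/2})$ for deterministic samplers, and $\Theta(N^{-3})$ for randomized samplers.*

### 3.3 Comparison with Existing Methods

RawPC is built from known ideas. Reusing the evaluation at the predicted point follows UniC [5]. Applying the nonsmooth operation after interpolation follows [12]. Step 4 is the Monte Carlo residual correction of [9, 10]. Our contribution is the dimension-free rates and the matching lower bounds. In particular, the third order of [12] for a fixed system cannot be made uniform in the dimension by any deterministic method based on model evaluations.

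The proofs also borrow two tools. Lemma A.4 is a version of the fact that truncation preserves bounded variation of the derivative [13]. Lemma A.3 uses the rotation arguments common in query lower bounds [14, 15].

### 3.4 Implementation

RawPC has the same NFE and buffer length as UniPC-2. Each coordinate of $\ell_i$ and $\pi_i$ has degree at most two, so its crossings of $\pm1$ and its clipped integral are available in closed form. A step therefore costs $O(D)$ operations beyond the model evaluation.

## 4 Analysis

**Origin of the exponents.** Informally, in the hard instances a fraction $h$ of the pixels crosses the threshold in each step. Each of them departs from a smooth path by about $h^2$, so the trajectory has a rough component of norm $h^{5/2}$. Its direction changes from step to step, and there are too many such directions to probe.

The denoiser passes this component to other pixels that sit exactly at the threshold. Clipping removes one sign of the signal there, so it accumulates to $h^{5/2}$ and does not cancel. Random sampling estimates the accumulated amount to relative accuracy $h^{1/2}$, which leaves $h^3$.

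**The role of thresholding.** For the model (2) without thresholding, $z=y-\tau\mu$ satisfies

$$z(\tau)=z(\tau_-)+\Big(\sqrt{\tfrac{1+a\tau^2}{1+a\tau_-^2}}-1\Big)Pz(\tau_-).$$

Given $\mu$ and $a$, the single value $G(y_0,\tau_-)$ determines $Pz(\tau_-)$ and hence the whole solution. The difficulty in Theorem 3.1 is thus caused entirely by thresholding.

**The role of dimension.** Given $\mu$ and $a$, $D$ evaluations determine $P$. Bounds 2 and 3 for this family therefore require $D>N$, so the condition $D\ge CN$ is optimal for them up to the constant.

**Limitations.** The upper bounds are proved for static thresholding only. Dynamic thresholding is not Lipschitz uniformly in $D$, and its optimal orders may be lower. The Gaussian targets are not supported in $[-1,1]^D$. Some such feature is necessary, because the exact denoiser of data in the cube is never clipped. Our constants are not optimized, we report no experiments, and we make no claim about FID at small NFE.

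## 5 Conclusions

We have determined the dimension-free worst-case order of convergence for diffusion ODEs with a smooth, clipped denoiser. UniPC is limited to order two, however it is tuned. Moving the threshold after the interpolation gives order $5/2$ at the same NFE, and randomization gives order $3$. Neither can be exceeded in its class.

## Appendix A: Proofs

### A.1 Preliminaries

We first work with static thresholding in dimension $24K$. The variance $a$ is small and will be fixed in Appendix A.4. Until then, all constants, including those in $O(\cdot)$ and $\asymp$, are independent of both $a$ and $K$.

**Pairs of pixels.** Group the coordinates into $12K$ pairs. The *even* and *odd* parts of pair $j$ of a vector $v$ are

$$v_j^+=\tfrac12(v_{j,1}+v_{j,2}),\qquad v_j^-=\tfrac12(v_{j,1}-v_{j,2}).$$

This change of coordinates is a multiple of an isometry, so it preserves orthogonal projections. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product in the new coordinates. Thus $\|v\|=|v|/\sqrt{12K}$.

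Clipping the pair $(1+d,1-d)$ gives

$$\text{even part } 1-\tfrac12\min(|d|,2),\qquad \text{and, if }|d|\le2,\ \text{ odd part }\tfrac d2. \tag{4}$$

**The mean.** The function $\zeta(\tau)=\tau(\tau+\tau_-)/4$ has positive derivative on $[\tau_-,\tau_+]$. Fix $\zeta_1<\zeta_2$ in the interior of its range, and put $\delta=a(\zeta_2-\zeta_1)/(4K)$. Set $\mu_j^+=1$ and $\mu_j^-=-\beta_j$, with the following offsets:

- $\beta_j=a\zeta_1+j\delta$ on the first $4K$ pairs (*kink pairs*);
- $\beta_j=1$ on the next $4K$ pairs (*bias pairs*);
- $\beta_j=0$ on the last $4K$ pairs (*readout pairs*).

For the model (2) and $y_0=0$, the variable $z=y-\tau\mu$ solves

$$z'=F_P(z,\tau):=\mathcal T(\mu+\kappa Pz)-\mu,\qquad z(\tau_-)=-\tau_-\mu .$$

Suppose pair $j$ of $\kappa Pz$ has even part $0$ and odd part $r$, with $|r-\beta_j|\le2$. Then (4) gives

$$(F_P)_j^-=\tfrac12(r+\beta_j),\qquad (F_P)_j^+=-\tfrac12|r-\beta_j|. \tag{5}$$

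**The base trajectory.** Let $u$ be the unit vector with $u_j^-=(8K)^{-1/2}$ for $j\le8K$ and all other coordinates zero. Put $P_0=uu^\top$. The average of $\beta_1,\dots,\beta_{8K}$ is $\bar\beta=\frac12+O(a)$. Define

$$\bar z'=\tfrac12(\kappa\bar z+\bar\beta),\qquad \bar z(\tau_-)=\tau_-\bar\beta,\qquad \xi=\kappa\bar z .$$

In the $C^1$ norm we have $\bar z=(\tau+\tau_-)/4+O(a)$, and hence $\xi/a=\zeta+O(a)$. For small $a$, it follows that $\xi'\asymp a$, that every kink offset is interior to the range of $\xi$, and that $|\xi-\beta_j|\le2$ for all $j$.

Let $z^0$ be the solution for $P=P_0$. By (5) and uniqueness, its odd parts on the first $8K$ pairs have average $\bar z$, and

$$(z^0)^+_j(\tau)=-\tau_--\frac12\int_{\tau_-}^{\tau}|\xi(s)-\beta_j|\,ds\qquad(j\le 8K). \tag{6}$$

Its readout pairs are constant, with odd part $0$ and even part $-\tau_-$.

### A.2 Hiding a Matrix in the Denoiser

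Split the kink pairs into $K$ groups of four consecutive pairs.

**Lemma A.1.** *For each group $b$ there is a unit vector $w_b$, supported on the even parts of that group, such that the functions $\phi_b=\langle w_b,z^0\rangle$ have disjoint supports and satisfy*

$$|\phi_b|\le C\delta^2/a,\qquad \gamma_b:=\int_{\tau_-}^{\tau_+}\kappa|\phi_b|\,d\tau\asymp a^2K^{-3}.$$

*Proof.* Relabel the offsets of the group as $\beta_1<\dots<\beta_4$. Choose a unit vector $w$ in its four even coordinates that satisfies the three linear conditions

$$\textstyle\sum_j w_j=0,\qquad\sum_j w_j\beta_j=0,\qquad\langle w,z^0(\tau_+)\rangle=0 .$$

By (6), $\phi_b'=-\frac12\sum_j w_j|\xi-\beta_j|$, which vanishes when $\xi\notin[\beta_1,\beta_4]$. Also $\phi_b(\tau_\pm)=0$. So $\phi_b$ is supported in $\xi^{-1}([\beta_1,\beta_4])$. These intervals are disjoint for different groups and have length $\asymp\delta/a$. Since $|\phi_b'|\le3\delta$, we obtain $|\phi_b|\le C\delta^2/a$ and $\int|\phi_b|\le C\delta^3/a^2$.

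For the lower bound, the first two conditions give $w=c_1(1,-2,1,0)+c_2(0,1,-2,1)$, and $|w|=1$ forces $\max(|c_1|,|c_2|)\ge1/5$.

Suppose $|c_1|\ge1/5$, and let $\xi(\tau_*)=\beta_1$. While $\xi\in[\beta_1,\beta_2]$, we have $\phi_b'=-c_1(\xi-\beta_1)$. Hence $|\phi_b(\tau)|\ge ca(\tau-\tau_*)^2$ for a time at least $c\delta/a$, and $\int|\phi_b|\ge c\delta^3/a^2$. If $|c_2|\ge1/5$, argue backwards from the right endpoint, using $\phi_b'=-c_2(\beta_4-\xi)$ for $\xi\in[\beta_3,\beta_4]$.

The claim follows from $\kappa\asymp a$ and $\delta\asymp a/K$. ∎

Put $\gamma=\min_b\gamma_b$. Then $\gamma_b\le\Lambda\gamma$ for a constant $\Lambda\ge1$ independent of $a$ and $K$.

Let $O$ be a $4K\times4K$ orthogonal matrix. For $b\le K$, let $o_b$ be its $b$-th column, placed in the odd parts of the readout pairs. The vectors $u,w_b,o_b$ are orthonormal, so

$$P_O=uu^\top+\frac12\sum_{b=1}^K(w_b+o_b)(w_b+o_b)^\top \tag{7}$$

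is an orthogonal projection of rank $K+1$. Define $H(O)\in\mathbb R^{4K}$ by

$$H(O)_j=\sum_{b=1}^K\gamma_b|O_{jb}| .$$

**Lemma A.2.** *Let $P=P_O$, and let $Y\in\mathbb R^{4K}$ consist of the even parts of the readout pairs of $y(\tau_+)$. Then*

$$\big|4(\Delta\mathbf 1-Y)-H(O)\big|\le Ca\gamma\sqrt K .$$

*Proof.* Let $z^1=z^0+d$ be the first Picard iterate from $z^0$, that is,

$$d(\tau)=\int_{\tau_-}^\tau\big[F_{P_O}(z^0,s)-F_{P_0}(z^0,s)\big]\,ds .$$

By (7), $P_Oz^0=P_0z^0+\frac12\sum_b\phi_b(w_b+o_b)$. We examine each part of $d$.

- On the bias pairs, $d=0$.
- On kink group $b$, $d$ has norm at most $\gamma_b/2$, because clipping is coordinatewise $1$-Lipschitz.
- On readout pair $j$, (5) applies with $r=\frac\kappa2\sum_b\phi_bO_{jb}$. The odd readout part of $d$ is therefore $\frac14\sum_b(\int_{\tau_-}^\tau\kappa\phi_b)\,o_b$.
- Since the $\phi_b$ have disjoint supports, (5) also shows that the even readout part of $d(\tau_+)$ is $-H(O)/4$.

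The projection $P_O$ annihilates the even readout coordinates. Hence $|P_Od(\tau)|\le(\sum_b\gamma_b^2)^{1/2}\le\Lambda\gamma\sqrt K$ for all $\tau$. The exact solution $z$ satisfies

$$|(z-z^1)'|=|F_{P_O}(z,\tau)-F_{P_O}(z^0,\tau)|\le\kappa\big(|z-z^1|+|P_Od|\big).$$

As $\kappa\le a\tau_+$, Grönwall's inequality gives $|z-z^1|\le Ca\gamma\sqrt K$. Finally, the even readout part of $z^1(\tau_+)+\tau_+\mu$ is $\Delta\mathbf 1-H(O)/4$. ∎

### A.3 A Lower Bound for Matrix-Vector Queries

We use two facts. First, if $\eta$ is uniform on the unit sphere of $\mathbb R^k$, Hölder's inequality gives

$$\mathbb E|\eta_1|\ge(\mathbb E\eta_1^2)^{3/2}(\mathbb E\eta_1^4)^{-1/2}\ge(3k)^{-1/2}. \tag{8}$$

Second, a log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$ [16, Lemma 5.5].

**Lemma A.3.** *Let $n\ge1$ and $K\ge(32\Lambda)^2n$. Suppose an algorithm observes $n$ adaptively chosen products $Ov$ or $O^\top v$ and returns $\hat H$.*

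*(a) If it is deterministic, then $|\hat H-H(O)|\ge\gamma K/16$ for some orthogonal $O$.*

*(b) In every case, $\mathbb E|\hat H-H(O)|\ge c\gamma\sqrt K$ for some orthogonal $O$, where $c$ is an absolute constant.*

*Proof.* Let $e_j$ be the standard basis of $\mathbb R^{4K}$. Any orthogonal projection $Q$ of corank at most $n$ satisfies $|Qe_j|\ge|Qe_j|^2$, so

$$\sum_{j\le4K}|Qe_j|\ge4K-n,\qquad\sum_{b\le K}|Qe_b|\ge K-n. \tag{9}$$

The product of the two right-hand sides is at least $3K^2$.

*Part (a).* Run the algorithm on $O=I$. Let $U$ be the span of its queries, and let $Q$ project onto $U^\perp$. Let $O'$ be the identity on $U$ and a Haar orthogonal map on $U^\perp$. The algorithm receives the same answers for $O'$ as for $I$.

Each entry $O'_{jb}$ is a constant plus the symmetric random variable $\langle Qe_j,O'Qe_b\rangle$. By (8), $\mathbb E|O'_{jb}|\ge|Qe_j||Qe_b|/\sqrt{12K}$. By (9), some $O'$ therefore has $\sum_jH(O')_j\ge\gamma K^{3/2}/2$. In contrast,

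$$\textstyle\sum_jH(I)_j\le\Lambda\gamma K\le\gamma K^{3/2}/4.$$

Cauchy–Schwarz gives $|H(O')-H(I)|\ge\gamma K/8$. The common output is at distance at least $\gamma K/16$ from one of these two vectors.

*Part (b).* It suffices to bound the average error for Haar $O$ with the algorithm's random seed fixed.

The answers determine a subspace $U$ of dimension at most $n$ and the restriction $O|_U$: a query $Ov$ adds $v$ to $U$, and a query $O^\top v$ adds $O^\top v$. Conditionally on the answers, $O$ is a Haar isometry from $U^\perp$ onto $(OU)^\perp$. This follows by induction, since conditioning a Haar isometry or its inverse on its value at one unit vector leaves a Haar isometry between the orthogonal complements. From now on we condition on the answers, so $\hat H$ is fixed.

Row $j$ of $O$ has the law of $A_j+l_j\nu$. Here $A_j\in U$ is fixed, $l_j$ is the length of the projection of $e_j$ onto $(OU)^\perp$, and $\nu$ is uniform on the unit sphere of $U^\perp$. We have $\sum_j|A_j|^2=\dim U\le n$, and $\sum_jl_j\ge4K-n$ by (9).

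Let $Q$ project onto $U^\perp$, and let $S=\operatorname{span}(Qe_1,\dots,Qe_K)$. Put $k=\dim S\in[K-n,K]$ and $m=\dim U^\perp\in[4K-n,4K]$. The projection of $\nu$ onto $S$ is $R\eta$, where $\eta$ is uniform on the unit sphere of $S$, $R\ge0$ is independent of $\eta$, and $R^2\sim\mathrm{Beta}(k/2,(m-k)/2)$. Define the convex functions

$$\Phi_j(r)=\mathbb E_\eta\sum_{b\le K}\gamma_b\big|A_{jb}+l_jr\langle\eta,Qe_b\rangle\big|,\qquad\Phi=\sum_j\Phi_j .$$

Jensen's inequality gives $\mathbb E|\hat H_j-H(O)_j|\ge\mathbb E|\hat H_j-\Phi_j(R)|$. The right-hand side depends only on the law of $R$, which is the same for every $j$. We may therefore use a single $R$ for all rows. With an independent copy $R'$, we get

$$\sum_j\mathbb E|\hat H_j-H(O)_j|\ge\mathbb E\Big|\sum_j\hat H_j-\Phi(R)\Big|\ge\frac12\mathbb E|\Phi(R)-\Phi(R')|. \tag{10}$$

We next bound the slope of $\Phi$. By Cauchy–Schwarz, $\Phi(0)\le2\Lambda\gamma K\sqrt n\le\gamma K^{3/2}/16$. By the triangle inequality, (8) and (9), $\Phi(r)\ge\gamma K^{3/2}r-\Phi(0)$. The chord of $\Phi$ over $[0,1/4]$ thus has slope at least $\gamma K^{3/2}/2$. By convexity, so does every chord in $[1/4,\infty)$.

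It remains to show that $R$ fluctuates. The variable $R^2$ has mean $k/m\in[1/5,1/3]$ and variance

$$\varsigma^2=\frac{(k/m)(1-k/m)}{m/2+1}\in\Big[\frac1{20K},\frac1{7K}\Big].$$

Chebyshev's inequality gives $\mathbb P(R<1/4)\le8/K\le1/8$. Both Beta parameters exceed $1$, so the density of $R^2$ is log-concave, and $\mathbb P(|R^2-R'^2|\le\varsigma/4)\le1/2$. With probability at least $1/4$, we therefore have $R,R'\ge1/4$ and $|R-R'|\ge\varsigma/8$.

Hence (10) is at least $c\gamma K$. Dividing by $\sqrt{4K}$ passes from the $\ell_1$ norm to the Euclidean norm and proves (b). ∎

### A.4 Proof of Theorem 3.1

Take $K=\lceil2(32\Lambda)^2N\rceil$. We prove the bounds in dimension $24K$ and then extend them.

**Span samplers.** Use $P=P_0$. Whatever the query, the kink pairs of the raw output are $(1+r-\beta_j,\,1-r+\beta_j)$ for a single number $r$. By (4), their thresholded even parts are values at $\beta_j$ of a continuous piecewise linear function with three breakpoints. The even parts of $\hat y$ on the kink pairs are therefore values of such a function with at most $3N$ breakpoints. Since $K\ge6N$, this function is affine on at least $K/2$ groups, and its second differences vanish there.

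By (6), the exact even parts are $\Delta+f(\beta_j)$, where

$$f(\beta)=-\frac12\int_{\tau_-}^{\tau_+}|\xi-\beta|\,d\tau,\qquad f''(\beta)=-\frac1{\xi'(\xi^{-1}(\beta))}\le-\frac ca .$$

Their second differences have magnitude at least $c\delta^2/a$. Each of those $K/2$ groups thus contains an even coordinate with error at least $c\delta^2/a$. It follows that $\|\hat y-y(\tau_+)\|\ge caK^{-2}$ on every run.

**General samplers.** Use $P=P_O$. By (7), one evaluation of $G$ can be simulated by one product with $O^\top$ followed by one product with $O$. Let $\hat Y$ be the even readout part of $\hat y$, and put $\hat H=4(\Delta\mathbf 1-\hat Y)$. This is an algorithm as in Lemma A.3 with $n=2N$. By Lemma A.2,

$$4\sqrt{12K}\,\|\hat y-y(\tau_+)\|\ge|\hat H-H(O)|-Ca\gamma\sqrt K .$$

For small $a$, the last term is at most half of either bound in Lemma A.3. The worst-case error is then at least $c\gamma\sqrt K\asymp a^2K^{-5/2}$ for deterministic samplers, and at least $c\gamma\asymp a^2K^{-3}$ for all samplers.

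**Larger dimensions and dynamic thresholding.** For static thresholding, take $q=1/2$ in this paragraph. Suppose $D\ge48K/(1-q)$, and put $k=\lfloor(1-q)D/(48K)\rfloor$. In the original pixel coordinates, let $\mathcal R:\mathbb R^{24K}\to\mathbb R^D$ repeat a vector $k$ times and pad it with zeros. Let $\mathcal A=\mathcal R^\top/k$ average the copies.

The matrix $\mathcal RP\mathcal A$ is an orthogonal projection, and the denoiser of $\mathcal N(\mathcal R\mu,a\mathcal RP\mathcal A)$ is $\mathcal RG(\mathcal Ay,\tau)$. At most a fraction $(1-q)/2$ of its entries are nonzero, at any input. The $q$-quantile of their absolute values is thus zero, so dynamic and static thresholding agree. The solution from $0$ is $\mathcal Ry(\tau)$.

A sampler in dimension $D$ now yields one in dimension $24K$ with output $\mathcal A\hat y$. It has the same NFE, and it is deterministic, or a span sampler, if the original one is. Since $\mathcal{RA}$ is an orthogonal projection,

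$$\|\hat y-\mathcal Ry(\tau_+)\|\ge\sqrt{24Kk/D}\;\|\mathcal A\hat y-y(\tau_+)\|\ge\tfrac12\sqrt{1-q}\;\|\mathcal A\hat y-y(\tau_+)\|.$$

All three bounds carry over.

**Regularity.** We have $\|\mathcal R\mu\|\le2$, and $\kappa$ and its first three derivatives are $O(a)$. All derivatives in Assumption 2.1 are therefore $O(a)$. Fix $a$ small enough for this assumption and for the preceding steps. The choice does not depend on $N$ or $D$, and $K\asymp N$. Only $O$ was hidden from the sampler. ∎

### A.5 Proof of Corollary 3.2

Take any of the models above in dimension $D$, with projection $P$. Write $y(\tau;y_0)$ for the solution from $y_0$, and set $d=y(\cdot\,;y_0)-y_0-y(\cdot\,;0)$. Then $d(\tau_-)=0$ and $\|d'\|\le\kappa(\|d\|+\|Py_0\|)$. Since $P$ has rank at most $K+1$, Grönwall's inequality gives

$$\mathbb E\|d(\tau_+)\|\le C\,\mathbb E\|Py_0\|\le C\sqrt{(K+1)/D}.$$

Given a sampler for random $y_0$, we obtain a randomized sampler for the initial value $0$: draw $y_0$, run the given sampler, and subtract $y_0$. This preserves the NFE and the span property, and it adds at most $C\sqrt{N/D}$ to the error. When $D/N^7$ is large enough, this is less than half of bound 1 or bound 3. ∎

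### A.6 Proof of Theorem 3.3

Write $\operatorname{osc}_Jf$ for the essential supremum of $\|f(s)-f(s')\|$ over $s,s'\in J$.

**Lemma A.4.** *Let $v:[\tau_-,\tau_+]\to\mathbb R$ have a Lipschitz derivative, and put $V=\sup|v'|+\int|v''|$. For any finite family of nondegenerate closed intervals $J$ with disjoint interiors,*

$$\sum_J\operatorname{osc}_J(\mathcal T\circ v)'\le13V .$$

*Proof.* If $|v|\ne1$ throughout $J$, then $(\mathcal T\circ v)'$ equals $v'$ on all of $J$ or $0$ on all of $J$. These intervals contribute at most $\int|v''|\le V$ in total. Any other interval contributes at most $2\sup_J|v'|$.

List from left to right the intervals $J_1,J_2,\dots$ on which $v$ takes the value $1$. The intervals $J_r$ and $J_{r+2}$ are disjoint, so Rolle's theorem gives a zero of $v'$ in their convex hull. Hence $\sup_{J_r}|v'|$ is at most the integral of $|v''|$ over that hull. Almost every point lies in at most three hulls, and the last two intervals are each bounded by $\sup|v'|$. Thus $\sum_r\sup_{J_r}|v'|\le3V$.

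The same holds for the value $-1$, and the total is at most $V+12V$. ∎

**Regularity of the trajectory.** Let $g(\tau)=G(y(\tau),\tau)$. Since $\|y'\|\le1$, we have $\|g'\|\le2L$, and hence $\|y''\|\le2L$ almost everywhere. So $g'$ is Lipschitz, and almost everywhere

$$g''=G_yy''+G_{yy}[y',y']+2G_{y\tau}y'+G_{\tau\tau}.$$

By Assumption 2.1, $\|g''\|\le C$ and $\operatorname{osc}_Jg''\le L\operatorname{osc}_Jy''+C|J|$.

Apply Lemma A.4 to each coordinate of $g$. By Minkowski's inequality, the vector of the resulting constants $V$ has norm at most $\|g'(\tau_-)\|+2\int\|g''\|\le C$. For intervals with disjoint interiors, this gives

$$\sum_J(\operatorname{osc}_Jy'')^2\le\frac1D\sum_{j=1}^D\Big(\sum_J\operatorname{osc}_Jy_j''\Big)^2\le C. \tag{11}$$

Put $\omega_1=1$ and $\omega_i=\operatorname{osc}_{[\tau_{i-2},\tau_i]}g''$ for $i\ge2$. Applying (11) separately to even and odd $i$ yields

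$$\sum_{i=1}^M\omega_i^2\le C. \tag{12}$$

In all three solvers, each coordinate moves by at most $3h$ per step. All iterates therefore stay in the ball of Assumption 2.1, and all errors are at most $4\Delta$. By enlarging $C$, we may assume that $h$ is small.

Write $[X]=(\mathbb E\|X\|^2)^{1/2}$, and define

$$\varepsilon_i=[y_i^c-y(\tau_i)],\qquad\tilde\varepsilon_i=[\tilde y_i-y(\tau_i)],\qquad E_i=\max_{k\le i}\varepsilon_k .$$

**The solver (3).** The trapezoidal error for $y_j'$ on $I_i$ has magnitude

$$\Big|\int_{I_i}\big(\tau-\tau_i+\tfrac h2\big)y_j''\,d\tau\Big|\le h^2\operatorname{osc}_{I_i}y_j''.$$

By the second inequality in (11), every partial sum of these errors has norm at most $Ch^2$. Hence

$$\varepsilon_n\le Ch^2+Lh\sum_{i\le n}\tilde\varepsilon_i,\qquad\tilde\varepsilon_i\le\varepsilon_{i-1}+Lh\tilde\varepsilon_{i-1}+Ch^2 .$$

Induction gives $\tilde\varepsilon_i\le2E_{i-1}+Ch^2$. The discrete Grönwall inequality then gives $E_{M-1}+\tilde\varepsilon_M\le Ch^2$.

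**Interpolation errors.** Suppose first that the buffer contains the exact values $g(\tau_k)$. On $I_i$, the error of $\ell_i$ is at most $Ch$ for $i=1$ and at most $Ch^2$ for $i\ge2$.

The error of $\pi_i$ is at most $Ch^2\omega_i$. For $i=1$ this is the usual bound for linear interpolation. For $i\ge2$, the function $g''$ is within $\omega_i$ of a constant vector on $[\tau_{i-2},\tau_i]$. Integrating twice puts $g$ within $2h^2\omega_i$ of a quadratic, and $\pi_i$ reproduces quadratics with bounded interpolation weights.

The actual buffer satisfies $[g_k-g(\tau_k)]\le L\tilde\varepsilon_k$. Let $\rho_i=(\mathbb E\sup_{I_i}\|\pi_i-g\|^2)^{1/2}$, and set $\tilde\varepsilon_{-1}=0$. For both versions of Algorithm 1,

$$\tilde\varepsilon_1\le Ch^2,\qquad\tilde\varepsilon_i\le\varepsilon_{i-1}+Ch(\tilde\varepsilon_{i-1}+\tilde\varepsilon_{i-2})+Ch^3\quad(i\ge2),$$

$$\rho_i\le C\big(h^2\omega_i+\tilde\varepsilon_i+\tilde\varepsilon_{i-1}+\tilde\varepsilon_{i-2}\big).$$

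For small $h$, induction gives

$$\tilde\varepsilon_i\le2E_{i-1}+Ch^3\quad(i\ge2),\qquad\rho_i\le C(h^2\bar\omega_i+E_{i-1})\quad(i\ge1), \tag{13}$$

where $\bar\omega_i=\omega_i+h+\mathbf 1_{\{i\le3\}}$. By (12), $\sum_i\bar\omega_i^2\le C$.

**RawPC.** Since $\mathcal T$ is $1$-Lipschitz, $\varepsilon_i\le\varepsilon_{i-1}+h\rho_i$. Cauchy–Schwarz gives $\sum_i\bar\omega_i\le C\sqrt M$, so (13) implies

$$E_n\le Ch^{5/2}+Ch\sum_{i\le n}E_{i-1}.$$

Grönwall's inequality and (13) yield $\tilde\varepsilon_M\le Ch^{5/2}$.

**RawPC$_r$.** Put $r_i=\mathcal T(g)-\mathcal T(\pi_i)$. In step $i$, the error $y^c-y$ changes by $X_i+W_i$, where

$$X_i=hr_i(s_i)-\int_{I_i}r_i\,d\tau,\qquad W_i=h\big(\mathcal T(G(\hat y_i,s_i))-\mathcal T(g(s_i))\big).$$

The polynomial $\pi_i$ depends only on $s_1,\dots,s_{i-1}$. The $X_i$ are therefore martingale differences, with $[X_i]\le h\rho_i$. Also $[\hat y_i-y(s_i)]\le\varepsilon_{i-1}+h\rho_i$, so $[W_i]\le Lh(\varepsilon_{i-1}+h\rho_i)$. Orthogonality of the $X_i$ gives

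$$\varepsilon_n\le h\Big(\sum_{i\le n}\rho_i^2\Big)^{1/2}+Lh\sum_{i\le n}(\varepsilon_{i-1}+h\rho_i).$$

Squaring, and using Cauchy–Schwarz, $nh\le\Delta$ and (13), we obtain

$$E_n^2\le Ch^6+Ch\sum_{i\le n}E_{i-1}^2 .$$

Grönwall's inequality and (13) yield $\tilde\varepsilon_M\le Ch^3$. ∎
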